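# Public Outcomes as Public Reports: The Price of Disclosure in Dynamic Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dynamic mechanism has private reports and public outcomes, each outcome is a signal about the reports. We observe that, with finite type spaces, a generic deterministic mechanism reveals the reports completely, and we ask what this costs the principal. We consider $n$ quasi-linear agents with independent finite Markov types and nonnegative private values, under a finite horizon, downward-closed feasibility, and a participation constraint for each initial type. The worst-case ratio between the optimal revenue with sealed reports and with reports published after each period is $\ln n\pm O(\ln\ln n)$. The upper bound allows randomized mechanisms and does not depend on the horizon or the number of types. The lower bound holds in a two-period combinatorial auction, even against indirect mechanisms with public messages. The ratio is at most $3+2\sqrt2$ for additive buyers whose types evolve independently of allocations, and at most $e/(e-1)$ in infinite-horizon discounted single-item bandit auctions.

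## 1 Introduction

*Dynamic mechanism design (DMD)* concerns a principal who allocates resources over several periods to agents whose private types keep changing. Since the agents report more than once, their incentives depend on what they learn between reports. More information gives them more deviations, so the principal prefers to reveal as little as possible (Myerson, 1986). We determine how much this secrecy can be worth.

The classical constructions need little of it. Efficient allocations can be implemented with public reports (Bergemann & Välimäki, 2010; Athey & Segal, 2013). Under suitable monotonicity conditions, so can the optimal one-dimensional mechanisms of Pavan et al. (2014). For general types, serving only the most profitable agent shows that publishing reports costs at most a factor $n$. We know of no better general bound, and of no earlier example in which the factor is unbounded.

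The question arises from the *inverse-game* framework of Anonymous (2026). That work represents a mechanism by a deterministic neural network and trains it for high profit and low *exploitability* of truthful reporting. Reports are private, while outcomes, including payments, are public. These choices interact. If there are finitely many types, real-valued outputs will generically differ across report profiles, so an agent can read the reports from the outcome. The optimum is defined in a game with sealed reports, but a generic candidate is evaluated in a game with public ones. *How far apart can the two optima be?*

**Contribution.** In Section 3, we make this observation precise: the upper semicontinuous envelope of exploitability equals exploitability under full disclosure. In Section 4, we prove our main result. For the environments of Section 2, disclosure costs a factor $(1+o(1))\ln n$ in the worst case. The lower bound persists even if the principal redesigns the public messages, for instance by postponing questions or asking for noisy answers. In Section 5, we prove constant bounds for additive auctions with exogenous types and for discounted single-item bandit auctions. Appendix A discusses earlier work and the sources of our techniques. Appendix B contains the proofs.

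## 2 Preliminaries

**Environments.** We use a quasi-linear version of the model of Anonymous (2026), without production costs. There are $n$ agents and periods $\tau=0,\dots,T-1$. All primitives may depend on the period, which accommodates discounting.

- *Allocations.* The feasible set $\mathcal X\subseteq\prod_i\mathcal X_i$ is a compact subset of a Euclidean space. It is *downward closed*: any $x_i$ can be replaced by a null allocation. We write $x_i^\tau$ for agent $i$'s allocations up to period $\tau$.
- *Types.* Agent $i$'s type $t_{i,\tau}$ lies in a finite set. Her initial type $s_i=t_{i,0}$ has full support, and her next type has law $F_i(\cdot\mid t_{i,\tau},x_i^\tau)$. Initial types and transitions are independent across agents.
- *Values.* Her flow value $v_i(t_{i,\tau},x_i^\tau)$ is nonnegative, and is zero if all her allocations are null. Both $v_i$ and $F_i$ are continuous in the allocations.

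An agent's payoff is her total value minus her total payment. The principal maximizes expected revenue.

**Mechanisms.** In each period the agents simultaneously report types. A *mechanism* $g$ maps the reports so far and the past outcomes to a finitely supported lottery over *outcomes*, each consisting of an allocation and a payment vector. We also describe mechanisms using hidden internal randomness; conditioning on reports and past outcomes puts them in this form.

**Participation.** A mechanism is *individually rational (IR)* if every initial type has nonnegative expected payoff under truthful play. This is the constraint of Pavan et al. (2014). Anonymous (2026) imposes it only on average over initial types. Under that weaker constraint our question is trivial, since an efficient mechanism with fixed fees extracts the whole surplus with public reports.

## 3 Sealed and Disclosed Mechanisms

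**Two induced games.** In the *sealed game*, an agent observes her own types and reports and all past outcomes. In the *disclosed game*, she also observes all past reports. The *exploitability* of a strategy profile is the sum over agents of the largest ex ante gain from a unilateral deviation. Let $\psi_S(g)\le\psi_D(g)$ be the exploitabilities of truthful reporting in the two games, and define
$$R_S=\sup\{\operatorname{Rev}(g): g\text{ is IR},\ \psi_S(g)=0\},\qquad R_D=\sup\{\operatorname{Rev}(g): g\text{ is IR},\ \psi_D(g)=0\}.$$
The *price of disclosure* $\rho(n)$ is the supremum of $R_S/R_D$ over $n$-agent environments with $R_S>0$.

**Generic disclosure.** A deterministic mechanism is a finite table of outcomes indexed by report histories, and we give these tables the Euclidean topology. Call it *revealing* if, after each history, distinct report profiles receive distinct outcomes.

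**Proposition 3.1.** *Consider deterministic mechanisms for a fixed environment.*

*(a) Revealing mechanisms form an open dense set, on which $\psi_S=\psi_D$. For every $g$,*
$$\limsup_{g'\to g}\psi_S(g')=\psi_D(g).$$

*(b) Suppose $\boldsymbol\theta\mapsto g^{\boldsymbol\theta}$ is real analytic on a connected open subset of $\mathbb R^d$, and some $g^{\boldsymbol\theta}$ is revealing. Then $g^{\boldsymbol\theta}$ is revealing for almost every $\boldsymbol\theta$.*

Thus a deterministic mechanism remains nearly truthful under all small perturbations exactly when it is truthful in the disclosed game.

## 4 The Price of Disclosure

**Theorem 4.1.** *As $n\to\infty$,*
$$\ln n-2\ln\ln n-O(1)\ \le\ \rho(n)\ \le\ \ln n+\ln\ln n+O(1).$$

We derive the two inequalities from the explicit bounds below.

### 4.1 Upper Bound

**Theorem 4.2.** *For every environment of Section 2 and every $q\in(0,1)$,*
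$$R_S\le\frac{3+\ln(1/q)}{(1-q)^n}\,R_D.$$

Taking $q=1/(n\ln n)$ gives $(1-q)^n\ge1-1/\ln n$, and hence the upper bound in Theorem 4.1.

The proof sets aside a fraction $q$ of each agent's initial types. These rare types seldom meet, so their revenue can be recovered by serving one agent alone, for whom disclosure is irrelevant. For the remaining types, an efficient mechanism with entry fees recovers roughly a $1/\ln(1/q)$ fraction of their entire value.

**Remark 1.** Suppose that types evolve independently of allocations, $\mathcal X$ is convex, and flow values are affine functions of the current allocation alone. This is the contextual-bandit case of Anonymous (2026). Replacing each outcome by its expectation for the given report history preserves the payoff of every strategy that depends only on types and reports. In this case, therefore, deterministic mechanisms suffice for $R_D$.

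### 4.2 Lower Bound

A direct mechanism may publish more than the principal needs to know, so we prove the lower bound for a larger class. A *public protocol* replaces each period's reports by simultaneous messages from arbitrary finite sets, published at the end of the period. The principal may randomize and make public announcements, and the agents may use mixed strategies. A strategy profile is IR if it gives each initial type nonnegative expected payoff.

**Theorem 4.3.** *Let $n\ge2$ and $L\ge1$ be integers, and let $\lambda\in(0,1)$. There is a two-period combinatorial auction, with types that evolve independently of allocations, in which:*

*(a) a deterministic IR mechanism with $\psi_S=0$ earns the full surplus $n(1+\lambda L)$;*

*(b) in every public protocol, every IR strategy profile with exploitability $\psi$ earns at most*
$$n+1+\frac{(1-\lambda)^{-L}+\psi}{\lambda}.$$

For large $n$, take
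$$\lambda=1/\ln n,\qquad L=\big\lfloor(1-\lambda)\lambda^{-1}\ln(n\lambda^2)\big\rfloor. \tag{1}$$
Since $-\ln(1-\lambda)\le\lambda/(1-\lambda)$, we have $(1-\lambda)^{-L}\le n\lambda^2$. Therefore
$$\frac{R_S}{R_D}\ge\frac{(1-\lambda)\ln(n\lambda^2)}{1+\lambda+1/n}=\ln n-2\ln\ln n-O(1),$$
which completes the proof of Theorem 4.1.

In the construction, each buyer has a value level and a secret key. A sealed mechanism makes her commit to the key without showing it to her rivals. A public message cannot do both. If it leaves her key uncertain, a higher type can choose the key later and exploit a cheap offer. If it narrows her key down, her rivals can exploit cheap offers. In any realization, at most one served buyer is exempt from both deviations.

**Corollary 4.4.** *In the auction of Theorem 4.3 with parameters (1), a deterministic optimal sealed mechanism $g^*$ earns $(1-o(1))n\ln n$. Every IR revealing mechanism with $\psi_S\le n/\ln^2n$ earns at most $(1+o(1))n$. Every neighborhood of $g^*$ contains mechanisms with $\psi_S\ge(1-o(1))n$.*

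Goods are assigned only in the last period, so it makes no difference whether the outcome is an assignment or a lottery over assignments. The revenue limit thus applies at almost every parameter of a family as in Proposition 3.1(b), even one that contains $g^*$.

## 5 Additive and Bandit Auctions

**Additive auctions.** Suppose each good $j$ is sold in a specified period, subject to $\sum_i x_{ij}\le1$. Buyer $i$'s value is $\sum_jv_{ij}x_{ij}$, where $v_{ij}$ is determined by her type in that period. Her values may be arbitrarily correlated across goods and periods.

**Theorem 5.1.** *In an additive auction whose types evolve independently of allocations, $R_S\le(3+2\sqrt2)R_D$.*

**Bandit auctions.** Now let the horizon be infinite, with discount factor $\gamma\in(0,1)$ and one indivisible item per period. A buyer's value is a fixed function of her type. Her type changes only when she wins, by a kernel that depends on her type and her number of wins. Here we allow countably supported lotteries, and require each mechanism's expected absolute payment per period to be bounded uniformly over histories.

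**Theorem 5.2.** *In a discounted single-item bandit auction, $R_S\le\frac e{e-1}R_D$.*

Neither theorem requires one-dimensional types or regular distributions. We do not claim that these two constants are tight.

## 6 Conclusion

With finite types and public payments, a generic deterministic mechanism discloses its reports. In our model the worst-case revenue cost of disclosure is asymptotically $\ln n$, and redesigning the public messages does not improve this worst case. Our lower bound uses exponentially many goods, and the dependence on the number of goods remains open. So does the price of disclosure in multi-item bandit auctions, for which we have only the finite-horizon bound of Theorem 4.2.

## A Additional Related Work

**Information revealed by mechanisms.** Lamba (2022) compares disclosure regimes in repeated bilateral trade, and Bergemann & Hörner (2018) do so for repeated first-price auctions. Doval & Smolin (2025) study mechanisms whose repeated use leaks a state known to the designer. Dütting et al. (2026) bound a price of transparency for team contracts. In our setting the leaked information consists of the agents' own reports, and the principal optimizes revenue separately in each regime.

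**Bayesian versus dominant-strategy revenue.** The closest static question asks what is lost if agents know each other's current bids. Nothing is lost in single-item auctions with independent values (Manelli & Vincent, 2010). Yao (2015) proves a factor of 9 for additive bidders with fully independent values; see also arXiv:2612.20462. Our agents see only past reports, so our gap is absent when $T=1$.

**Techniques.** Theorem 4.2 combines the team mechanism of Athey & Segal (2013), entry fees with ghost bidders (Daskalakis et al., 2020), a core–tail split in the spirit of Li & Yao (2013), and the price-discounting argument attributed to Nisan (Balcan et al., 2008). Passing to single-agent mechanisms follows Alaei (2014). Theorem 5.1 adapts Yao's best-guess reduction, and Theorem 5.2 ends with the correlation-gap argument of Yan (2011). Theorem 4.3 uses undetectable deviations (Rahman, 2024) and the rent calculation of Myerson (1981). Its construction, which sets commitment against secrecy, is new to our knowledge.

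## B Omitted Results and Proofs

### B.1 Proof of Proposition 3.1

The outcomes of a deterministic mechanism are functions of the reports. A pure strategy in the disclosed game can therefore be written as a function of the agent's own types and the past report profiles. These strategies form a finite set that does not depend on $g$, and each has a payoff continuous in $g$. Hence $\psi_D$ is continuous.

If $g$ is revealing, induction on the period shows that past outcomes determine past reports, so $\psi_S(g)=\psi_D(g)$. Being revealing means that finitely many pairs of table entries differ. This condition is open, and it is dense because we can perturb agent 1's payments. Together with $\psi_S\le\psi_D$, these facts prove (a).

For (b), the squared distance between each such pair of entries is analytic and not identically zero. Its zero set therefore has measure zero. ∎

### B.2 Proof of Theorem 4.2

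A *ghost* of an agent is a truthful copy simulated by the principal. Its type evolves according to the allocations it receives in the simulation. Those allocations are discarded, as downward closure permits. Replacing truthful agents by ghosts with the same initial types leaves the law of the simulated run unchanged.

A *$q$-event* for agent $i$ is an event of probability $q$ determined by $s_i$ and an independent coin. Every function $u(s_i)$ has a *top $q$-event*: for some threshold $e$ in its range, $u\ge e$ on the event and $u\le e$ off it.

Fix an IR mechanism $g$ with $\psi_S(g)=0$. Let $W_i(s_i)\ge P_i(s_i)$ be agent $i$'s expected total value and payment under truthful play.

**Lemma B.1.** *For each $i$ there is a truthful IR mechanism $g_i$ for agent $i$ alone, in which her types and allocations have the same joint law as in $g$, and her expected payment satisfies $P_i'(s_i)\ge\max\{P_i(s_i),0\}$.*

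*Proof.* Run $g$ with all rivals replaced by freshly drawn ghosts. Every strategy in this mechanism is available in the sealed game, so it is truthful and IR.

Let $p=\min_{s_i}P_i(s_i)$. Any type can privately simulate a type path from the minimizer and report that path, because transitions depend only on the simulated type and her own allocations. She then pays $p$ in expectation and receives nonnegative value. So every truthful payoff is at least $-p$. If $p<0$, add a fixed charge of $-p$. ∎

**Lemma B.2.** *For any $q$-events $Q_1,\dots,Q_n$,*
$$\sum_i\mathbb E[P_i\mathbf 1_{Q_i}]\le\frac{2R_D}{(1-q)^{n-1}}.$$

*Proof.* Let $U_i(s_i)\ge0$ be the truthful payoff in $g_i$. Halve all payments of $g_i$ and fix an optimal strategy. Let $\tilde U_i(s_i)$ be its payoff and $\tilde P_i(s_i)$ its expected payment before halving. Optimality in the two mechanisms gives
$$U_i+P_i'/2\le\tilde U_i\le U_i+\tilde P_i/2 .$$
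Hence $0\le P_i'\le\tilde P_i$ and $P_i'\le2\tilde U_i$.

Let $A_i$ be a top $q$-event for $\tilde U_i$, with threshold $e_i\ge0$. Consider the following mechanism. Agent $i$ *applies* if $A_i$ occurs for her reported initial type. If she is the only applicant, she pays $e_i$, and the half-price $g_i$ is run with the optimal strategy applied to her reports. All other agents receive and pay nothing.

When her rivals are truthful, none applies with probability $(1-q)^{n-1}$, whatever she reports. Their disclosed reports are then independent of her type transitions and of the randomness in $g_i$. Her payoff is thus at most $(1-q)^{n-1}\max\{\tilde U_i(s_i)-e_i,0\}$, which truthful reporting attains. So the mechanism is IR and has $\psi_D=0$, and
$$R_D\ge(1-q)^{n-1}\sum_i\mathbb E\big[(e_i+\tilde P_i/2)\mathbf 1_{A_i}\big].$$
Off $A_i$ we have $P_i'\le2e_i$. The lemma now follows from
$$\mathbb E[P_i\mathbf 1_{Q_i}]\le\mathbb E[\tilde P_i\mathbf 1_{A_i}]+2e_iq=2\,\mathbb E\big[(e_i+\tilde P_i/2)\mathbf 1_{A_i}\big].\qquad∎$$

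**Lemma B.3.** *There are $q$-events $Q_1,\dots,Q_n$ such that*
$$\sum_i\mathbb E[W_i\mathbf 1_{Q_i^c}]\le\frac{1+\ln(1/q)}{(1-q)^n}R_D.$$

*Proof.* Let $\Omega(s)$ be the maximum expected welfare from the initial profile $s$, over policies that observe current and past types. An optimal policy exists by backward induction and compactness. Let $\Omega_{-i}(s_{-i})$ be the maximum when agent $i$ is excluded.

*The efficient mechanism.* Apply an optimal policy to the reports. Charge agent $i$ the amount $\Omega_{-i}$ at her rivals' initial reports, and in each period pay her their reported flow values. If they are truthful, her payoff is realized welfare minus $\Omega_{-i}(s_{-i})$. Every deviation in the disclosed game induces a nonanticipating allocation policy, so truthful reporting is optimal.

Given $s$, her expected payoff is $\mu_i(s)=\Omega(s)-\Omega_{-i}(s_{-i})\ge0$. Her expected payment $\pi_i(s)$ is also nonnegative: her rivals' welfare can be reproduced with a ghost in her place, so it is at most $\Omega_{-i}(s_{-i})$. Thus
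$$\Omega=\sum_i(\pi_i+\mu_i),\qquad\sum_i\mathbb E\pi_i\le R_D. \tag{2}$$

*Entry fees.* Put $u_i(s_i)=\mathbb E[\mu_i\mid s_i]$, and let $e_i$ attain $r_i=\max_{e\ge0}e\Pr(u_i\ge e)$. Admit agent $i$ to the efficient mechanism, at the extra charge $e_i$, if her reported initial type has $u_i\ge e_i$. Otherwise exclude her and substitute a ghost that starts from her report.

By the preceding argument, any strategy that gets her admitted yields at most $u_i(s_i)-e_i$, and truthful reporting yields $\max\{u_i(s_i)-e_i,0\}$. This mechanism is therefore IR with $\psi_D=0$. Since $\pi_i\ge0$, we obtain $\sum_ir_i\le R_D$.

Let $Q_i$ be a top $q$-event for $u_i$. The value of $u_i$ at upper quantile $y$ is at most $r_i/y$. Integrating over $y\in[q,1]$ gives $\mathbb E[u_i\mathbf 1_{Q_i^c}]\le r_i\ln(1/q)$. Let $N=\bigcap_iQ_i^c$. By (2) and the nonnegativity of $\pi_i$ and $\mu_i$,
$$(1-q)^n\,\mathbb E[\Omega\mid N]\le\sum_i\mathbb E\pi_i+\sum_i\mathbb E[u_i\mathbf 1_{Q_i^c}]\le(1+\ln(1/q))R_D. \tag{3}$$

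*Comparison with $g$.* Draw $s$ and the coins. Set $s_i'=s_i$ on $Q_i^c$. On $Q_i$, draw $s_i'$ afresh from the law of $s_i$ given $Q_i^c$. Then $s'$ has the law of $s$ given $N$.

For real agents starting at $s'$, run $g$, replacing each agent for whom $Q_i$ occurred by a ghost starting at $s_i$. The simulated run is distributed as truthful play of $g$ from $s$. So this policy has expected real welfare $\sum_i\mathbb E[W_i\mathbf 1_{Q_i^c}]$, which cannot exceed $\mathbb E\,\Omega(s')=\mathbb E[\Omega\mid N]$. Now apply (3). ∎

Finally, IR gives $\operatorname{Rev}(g)\le\sum_i\mathbb E[W_i\mathbf 1_{Q_i^c}]+\sum_i\mathbb E[P_i\mathbf 1_{Q_i}]$. Lemmas B.2 and B.3 prove Theorem 4.2. ∎

### B.3 Proof of Theorem 4.3

**Types.** Let $w_\ell=(1-\lambda)^{-\ell}$ for $\ell=0,\dots,L$. Choose integers
$$C\ge2n(L+1)w_L,\qquad B=nLC,\qquad K\ge2Bw_L .$$
Call a subset of $[n]\times[K]$ *small* if it has at most $K/(2w_L)$ elements.

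In period 0, each buyer learns a *level* $z\in\{0,\dots,L\}$ with $\Pr(z\ge\ell)=1/w_\ell$, and a uniform *key* $k\in[K]$. The probabilities $f_\ell=\Pr(z=\ell)$ satisfy
$$f_\ell w_\ell=\lambda\quad(\ell<L),\qquad f_Lw_L=1. \tag{4}$$
In period 1, her type gains two signals for each level $\ell$: a uniformly random subset $a^\ell\subseteq[n]\times[K]$, and a list $b^\ell$ of $B$ uniform keys. All these draws are independent.

**Packages.** Nothing is sold in period 0. A *package* for buyer $i$ is a triple $(\kappa,\ell,c)$, where $\kappa\in[K]^n$, $\ell$ is a level, and $c\subseteq[n]\times[K]$. She *accepts* it if one of the following holds, with $\triangle$ denoting symmetric difference:

- (H) $\ell=z$, $\kappa_i=k$, and $c=a^\ell$;
- (D1) $\ell<z$, and $\kappa_i$ appears in $b^\ell$;
- (D2) $\ell<z$, and $c\triangle a^\ell$ is small and contains $(j,\kappa_j)$ for some $j\ne i$.

**Goods.** Two packages *conflict* if they are for different buyers and have different vectors $\kappa$. Create one good for each package and one for each conflicting pair. The bundle of a package consists of its own good and the goods of all its conflicts. A buyer *holds* one of her packages if she receives its whole bundle. She is *served* if she holds a package that she accepts. Her value is $w_z$ if she is served, and zero otherwise.

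Packages held by different buyers must have the same $\kappa$. Conversely, packages with a common $\kappa$, one for each buyer, have disjoint bundles. No bundle contains another.

**Proof of (a).** Make the period-0 outcome constant. Let $\kappa$ be the vector of keys reported in period 0. If buyer $i$ reports level $\ell$ in period 0 and reports $a^\ell=c$ in period 1, sell her the bundle of $(\kappa,\ell,c)$ at price $w_\ell$. Truthful buyers are served and have payoff zero. By (4), the revenue is $n(1+\lambda L)$, the full surplus.

Reporting $\ell\ge z$ cannot give a positive payoff. Suppose she reports $\ell<z$. Her reported key is independent of $b^\ell$, so (D1) has probability at most $B/K\le1/(2w_L)$. Her rivals' keys are independent of $c\triangle a^\ell$, so a union bound gives (D2) probability at most $1/(2w_L)$. Her expected value is thus at most $1\le w_\ell$, and $\psi_S=0$.

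**Exposed keys.** For (b), fix a public protocol and an IR profile $\sigma$ of behavior strategies. Let $m_i$ be buyer $i$'s period-0 message. Let $\nu_{i,\ell}$ be the conditional law of her key given $m_i$ and $z_i=\ell$, and define
$$E_{i,\ell}=\{k:\nu_{i,\ell}(k)>C/K\},\qquad E_i=\bigcup_\ell E_{i,\ell},\qquad Z_i=\{(j,k):j\ne i,\ k\in E_j\}.$$
We take $E_{i,\ell}$ to be empty if the conditioning event has probability zero. These sets are determined by the public messages. Since $|E_{j,\ell}|\le K/C$, each $Z_i$ is small.

Let $G_i$ be the event that buyer $i$ holds a package with $\kappa_i\in E_i$ and $\kappa_j\notin E_j$ for all $j\ne i$. Packages held by different buyers share $\kappa$, so these events are disjoint:
$$\sum_i\Pr(G_i)\le1. \tag{5}$$

Fix a buyer $i$. Conditional on her having level $\ell$, let $U_\ell$ be her expected payoff, $X_\ell$ the probability that she is served, and $Y_\ell$ the probability of $G_i$. Let $\varepsilon_\ell$ be her largest conditional gain from deviating. Her contribution to the exploitability is $\psi_i=\sum_\ell f_\ell\varepsilon_\ell$.

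**Lemma B.4.** *For $\ell<L$, a buyer of level $\ell+1$ has a strategy under which her expected payment is $w_\ell X_\ell-U_\ell$ and she is served with probability at least $X_\ell-Y_\ell-C/B$.*

*Proof.* She draws $m_i$ from its law under $\sigma$ given level $\ell$. In period 1 she builds a fictitious type of level $\ell$ and follows $\sigma$ for that type. Write $\nu=\nu_{i,\ell}$ and $E=E_{i,\ell}$.

*The fictitious key.* She draws $k_0\sim\nu$. If $k_0\in E$, she sets $k'=k_0$. Otherwise she scans her true list $b^\ell$, selecting each entry $k\notin E$ independently with probability $\nu(k)K/C\le1$. She takes $k'$ to be the first selected entry. If none is selected, she sets $k'=k_0$, and we say that the scan *fails*.

Each step selects a given $k\notin E$ with probability $\nu(k)/C$. A selected entry therefore has law $\nu(\cdot\mid E^c)$, as does $k_0$ when the scan fails. Hence $k'$ has law exactly $\nu$. With $y=\nu(E^c)$, the failure probability is
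$$y(1-y/C)^B\le ye^{-yB/C}\le C/B.$$

*The fictitious signals.* She replaces $a^\ell$ by $a^\ell\triangle Z_i$, replaces $b^\ell$ by a fresh list, and keeps all other signals.

Condition on the period-0 public history and on her rivals' types. The fictitious signals then have their prior law and are independent of $k'\sim\nu$. This is also the conditional law of the key and signals of a real level-$\ell$ buyer, because types are independent and period-0 messages are simultaneous. So the fictitious type, the messages and the outcomes have the same joint law as under $\sigma$ given $z_i=\ell$. In particular, her expected payment is $w_\ell X_\ell-U_\ell$, the fictitious type is served with probability $X_\ell$, and $G_i$ has probability $Y_\ell$.

*The true type is served.* Suppose that the fictitious type accepts a held package, $G_i$ does not occur, and the scan does not fail. If the package has level below $\ell$, the true type accepts it too, since the signals for that level are unchanged.

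Otherwise (H) holds for the fictitious type, so the package has level $\ell$, with $\kappa_i=k'$ and $c=a^\ell\triangle Z_i$. If $k'$ appears in $b^\ell$, the true type accepts by (D1). If not, then $k'\in E\subseteq E_i$. Since $G_i$ does not occur, some $j\ne i$ has $\kappa_j\in E_j$. Then the small set $c\triangle a^\ell=Z_i$ contains $(j,\kappa_j)$, and the true type accepts by (D2). ∎

**Proof of (b).** Lemma B.4 gives
$$U_{\ell+1}+\varepsilon_{\ell+1}\ge w_{\ell+1}\Big(X_\ell-Y_\ell-\frac1{nL}\Big)-w_\ell X_\ell+U_\ell,$$
or equivalently
$$\frac{U_{\ell+1}-U_\ell}{w_{\ell+1}}\ge\lambda X_\ell-Y_\ell-\frac1{nL}-\frac{\varepsilon_{\ell+1}}{w_{\ell+1}}.$$
Sum over $\ell<L$. Since $\Pr(z\ge\ell+1)=1/w_{\ell+1}$, the left side sums to $\mathbb E U_z-U_0$, which is at most $\mathbb E U_z$ by IR. By (4), the buyer's expected value is $\lambda\sum_{\ell<L}X_\ell+X_L$. Her expected payment is therefore at most
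$$1+\frac1n+\sum_{\ell<L}Y_\ell+\sum_{\ell\ge1}\frac{\varepsilon_\ell}{w_\ell}\ \le\ 1+\frac1n+\frac{w_L\Pr(G_i)+\psi_i}{\lambda},$$
where we used $f_\ell\ge\lambda/w_\ell\ge\lambda/w_L$. Summing over buyers and applying (5) proves (b). ∎

**Proof of Corollary 4.4.** Let $g^*$ be the mechanism from (a). A revealing mechanism has $\psi_S=\psi_D$, so under the stated hypotheses (b) bounds its revenue by $n+1+2n/\ln n$. Applying (b) to the disclosed game of $g^*$ gives $\psi_D(g^*)\ge n\lambda^2L-\lambda-w_L=(1-o(1))n$. Proposition 3.1(a) gives the last assertion. ∎

### B.4 Proof of Theorem 5.1

The case $n=1$ is immediate, so let $n\ge2$. Fix $g$ and the mechanisms $g_i$ as in Lemma B.1, and let $\eta\in(0,1)$. Put $\beta_{ij}=\max_{i'\ne i}v_{i'j}$, using the values of the real rivals.

Consider the following decision problem for buyer $i$, who observes her rivals' types as they are realized. She may stay out, or play $g_i$ with its payments multiplied by $1-\eta$. Whenever $g_i$ offers her some quantity of good $j$, she may take it at the extra unit price $\beta_{ij}$ or decline it. Declining affects neither $g_i$ nor future types. So there is an optimal policy that takes the offer exactly when $v_{ij}>\beta_{ij}$.

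Run these $n$ policies on the reported types, with independent copies of the $g_i$. This is feasible, since only a strictly highest bidder takes a good. When rivals are truthful, any deviation in the disclosed game induces a randomized policy in the buyer's decision problem. The mechanism is therefore IR with $\psi_D=0$.

Under truthful play of $g_i$, let $\bar V_i$ and $\bar P_i$ be the ex ante value and payment, and let $\Lambda_i=\mathbb E\sum_jx_{ij}\min\{v_{ij},\beta_{ij}\}$. Let $\tilde U_i$ be the optimal policy's ex ante payoff, and $\tilde P_i$ its expected payment to $g_i$ before scaling. Then
$$\bar V_i-\Lambda_i-(1-\eta)\bar P_i\ \le\ \tilde U_i\ \le\ \bar V_i-\bar P_i+\eta\tilde P_i .$$
The first inequality compares with truthful play of $g_i$. For the second, remove the surcharges and give her all offered goods. What remains is a randomized strategy in $g_i$, possibly staying out, and $g_i$ is truthful and IR. It follows that $\tilde P_i\ge\bar P_i-\Lambda_i/\eta$, so
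$$R_D\ge(1-\eta)\Big(\operatorname{Rev}(g)-\frac1\eta\sum_i\Lambda_i\Big). \tag{6}$$

In the definition of $\Lambda_i$, the pair $(x_{ij},v_{ij})$ has the same law as in $g$ and is independent of $\beta_{ij}$. Let $v'$ be an independent copy of the value profile. Feasibility of $g$ gives
$$\sum_i\Lambda_i\le\sum_j\mathbb E\max_{i\ne i'}\min\{v_{ij},v'_{i'j}\}.$$
Fix $j$ and $y\ge0$. Conditioning on the first index $i$ with $v_{ij}>y$ shows that
$$\Pr(\exists\, i<i':v_{ij}>y,\ v'_{i'j}>y)=\Pr(\text{at least two buyers have }v_{ij}>y).$$
The same identity holds for $i>i'$. By a union bound and integration over $y$, the sum $\sum_i\Lambda_i$ is at most twice the revenue of separate second-price auctions. With exogenous types these auctions are IR and have $\psi_D=0$, so $\sum_i\Lambda_i\le2R_D$.

Now (6) yields $\operatorname{Rev}(g)\le\big(\frac1{1-\eta}+\frac2\eta\big)R_D$. Take $\eta=2-\sqrt2$. ∎

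### B.5 Proof of Theorem 5.2

Fix an IR mechanism $g$ with $\psi_S(g)=0$. Let $g_i$ be $g$ with buyer $i$'s rivals replaced by ghosts. It is truthful and IR. Let $R_i$ be its discounted revenue, and put $q_i=(1-\gamma)\mathbb E\sum_\tau\gamma^\tau x_{i,\tau}$. Then $\sum_iR_i=\operatorname{Rev}(g)$ and $\sum_iq_i\le1$.

Define a mechanism $h_i$ that runs $g_i$ on a virtual clock, feeding it the buyer's latest report. A virtual period in which she wins takes one real period. A virtual period in which she does not win takes no real time, and is followed by termination with probability $1-\gamma$. Her type does not change during such idle periods.

Along any run of $g_i$, a virtual period $\tau$ preceded by $d$ idle periods is reached with probability $\gamma^d$, at real time $\tau-d$. Its expected discount weight is thus $\gamma^\tau$. So each strategy in $h_i$ has the same expected discounted value and payment as a strategy in $g_i$, with truthful play corresponding to truthful play. Hence $h_i$ is truthful and IR, and it earns $R_i$. It uses the item for an initial block of $N_i\le\infty$ periods, where $1-\mathbb E\gamma^{N_i}=q_i$.

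Discard buyers with $R_i\le0$. By IR, the others have $q_i>0$. Order them by decreasing $R_i/q_i$, and start each $h_i$ when its predecessor terminates. A buyer's starting time is independent of her type and reports, and her type is frozen until then. The combined mechanism is therefore IR with $\psi_D=0$. Its revenue is $\sum_iR_i\prod_{j<i}(1-q_j)$.

For every $k$,
$$\sum_{i\le k}q_i\prod_{j<i}(1-q_j)=1-\prod_{i\le k}(1-q_i)\ge1-e^{-\sum_{i\le k}q_i}\ge(1-1/e)\sum_{i\le k}q_i .$$
Summation by parts against the positive nonincreasing sequence $R_i/q_i$ shows that the revenue is at least $(1-1/e)\operatorname{Rev}(g)$. ∎
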